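\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Cs}{\sum C_j}
\newcommand{\Copt}{C^{OPT}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximation schemes and inapproximability for coupled task scheduling minimizing the sum of completion times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely the minimum total completion time can be approximated when coupled tasks with exact delays are scheduled on one machine.
We prove that there is no polynomial-time approximation scheme unless $\PP=\NP$, even if all tasks have the same length.
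We then show that an arbitrarily small tolerance removes this hardness.
For arbitrary processing and delay times, we compute in time $f(\eps)\cdot\mathrm{poly}$ a schedule that keeps every delay exact, costs at most $1+\eps$ times the optimum, and has no overlaps once an $\eps$-fraction is cut from both ends of each task.
If the processing times are integers bounded by a constant, no tolerance is needed and the jobs may have weights.
In particular, the problem with unit tasks, for which the best known factor was $1.5$, has an efficient approximation scheme.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the coupled task problem (CTP), which goes back to Shapiro~\cite{shapiro}, the two tasks of a job must be separated by a prescribed amount of time, like the emission of a radar pulse and the reception of its echo.
Fischer and Gy\"orgyi~\cite{fg} began the study of approximation algorithms for CTP with the total completion time objective.
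They obtained factors between $1.5$ and $3$ for a number of variants.
They left the general problem open, and they asked for inapproximability results.
We show that the general problem has no approximation scheme, that it has one as soon as tasks may overlap very slightly, and that several of their variants have one without any relaxation.

Formally, there are $n$ jobs.
Job $j$ has a first task of length $a_j$, a delay time $L_j$, and a second task of length $b_j$, where $a_j,b_j\ge1$ and $L_j\ge0$ are integers.
If $j$ starts at $S_j\ge0$, its tasks occupy $[S_j,S_j+a_j]$ and $[S_j+a_j+L_j,C_j]$, where $C_j=S_j+a_j+L_j+b_j$.
A schedule is \emph{feasible} if no two tasks overlap.
A \emph{partial} schedule contains a subset of the jobs.
We write $\ell_j=a_j+b_j$.
The objective is $\Cs$, or $\sum w_jC_j$ if the jobs have positive weights, and $\Copt$ is its minimum over the feasible schedules.
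We use the three-field notation as in~\cite{chen,fg}.
For example, in $1|(p,L_j,p)|\Cs$ all tasks have a common length $p$, which is part of the input.

For $0<\eps<1/2$, the \emph{core} of a task that occupies $[t,t+x]$ is the interval $[t+\eps x,t+(1-\eps)x]$.
A schedule is \emph{$\eps$-feasible} if no two cores overlap.
The delays in such a schedule are still exact.
Alternatively, one may keep only the cores and stretch time by $1/(1-2\eps)$.
This gives tasks of full length without overlaps, and each delay grows by $O(\eps)(\ell_j+L_j)$.
A polynomial-time approximation scheme (PTAS) is \emph{efficient} (an EPTAS) if its run time is a function of $\eps$ times a fixed polynomial in the input size.

Our results are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item $1|(p,L_j,p)|\Cs$ has no PTAS unless $\PP=\NP$ (Theorem~\ref{thm:hard}).
\item With processing times bounded by a constant and arbitrary delays, there is an EPTAS, even for $\sum w_jC_j$ (Theorem~\ref{thm:bounded}).
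\item For the general problem $1|(a_j,L_j,b_j)|\Cs$, an $\eps$-feasible schedule of cost at most $(1+\eps)\Copt$ can be found within the run time of an EPTAS (Theorem~\ref{thm:general}).
\item The variants $(p_j,L,p_j)$, $(a,L,b_j)$ and $(a_j,L,b)$ have a PTAS (Theorem~\ref{thm:fixedL}).
\end{itemize}
All our algorithms are deterministic.

\begin{table}[h]
\centering
\begin{tabular}{l|c|l}
variant & factor in~\cite{fg} & this paper\\ \hline
$(a_j,L_j,b_j)$, $(a,L_j,b_j)$, $(a_j,L_j,b)$, $(p_j,L_j,p_j)$ & -- & no PTAS\\
$(a,L_j,b)$ & $3$ & no PTAS\\
$(a,L_j,b,b\le a)$, $(p,L_j,p)$ & $2$ & no PTAS\\
$(a,L_j,b)$ with constant $a,b$ & $3$ & EPTAS\\
$(1,L_j,1)$ & $1.5$ & EPTAS\\
$(a,L,b_j)$, $(a_j,L,b)$ & $3$ & PTAS\\
$(p_j,L,p_j)$ & $1.5$ & PTAS
\end{tabular}
\caption{Results for feasible schedules and the objective $\Cs$, assuming $\PP\ne\NP$. With $\eps$-feasible schedules, every variant can be approximated within $1+\eps$.}\label{tab}
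\end{table}

Section~\ref{sec:lit} reviews earlier work.
Section~\ref{sec:hard} contains the hardness proof and Section~\ref{sec:approx} the approximation schemes; the two sections are independent, also in their notation.
Section~\ref{sec:concl} lists the questions that remain.

\section{Literature review}\label{sec:lit}

Most work on CTP concerns the makespan; see the survey of Khatami et al.~\cite{khatami}.
Orman and Potts~\cite{orman} classified the complexity of many variants, and Yu et al.~\cite{yu} proved strong $\NP$-hardness for unit tasks.
Ageev and Kononov~\cite{ak} gave a $3.5$-approximation for the general problem and ruled out factors below $2$.
Ageev and Baburin~\cite{ab} gave a $1.75$-approximation for unit tasks, and Ageev and Ivanov~\cite{ai} proved upper and lower bounds for a common delay.
Lower bounds for the makespan do not directly carry over to $\Cs$, because one job that fails to fit can change the makespan a lot and the sum very little.

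For $\Cs$, Chen and Zhang~\cite{chen} settled the complexity of most variants.
Strong $\NP$-hardness was shown for $(1,L_j,1)$ by Kubiak~\cite{kubiak} and for $(p_j,L,p_j)$ in~\cite{fg}, so our schemes for these variants cannot be made fully polynomial unless $\PP=\NP$.
More recently, Kubiak~\cite{kubiak26} studied maximum lateness.
We know of no earlier approximation scheme for an $\NP$-hard variant with the objective $\Cs$, and of no earlier result that excludes a PTAS.

We use several known ideas.
In Section~\ref{sec:hard}, the encoding by marked and unmarked numbers is modeled on the reduction to \textsc{4-Partition} in~\cite{gj}, and forcing an equation by two opposite inequalities is the idea behind Woeginger's hardness proof for vector packing~\cite{woeginger}.
In Section~\ref{sec:approx} we use the separation of time scales~\cite{afrati}, ball growing~\cite{awerbuch}, linear grouping~\cite{fl}, and R\"odl's nibble~\cite{rodl}.
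Lemma~\ref{lem:nibble} is essentially Kahn's fractional form of the Frankl--R\"odl--Pippenger theorem~\cite{kahn}; a derandomized nibble is due to Grable~\cite{grable}.
We prove the lemma in the form we need.
The main new ingredients are the rigid block of Lemma~\ref{lem:block} and the packing algorithm of Section~\ref{sec:patterns}.

\section{Complexity results}\label{sec:hard}

In this section we show that $1|(p,L_j,p)|\Cs$ has no PTAS.
We start from the following result.

\begin{proposition}[Petrank~\cite{petrank}]\label{prop:petrank}
There are constants $B$ and $\eps_0>0$ for which the following is $\NP$-hard.
Given a \textsc{3-Dimensional Matching} instance with three parts of size $q$, in which every element lies in at least one and at most $B$ triples, distinguish whether there are $q$ disjoint triples or at most $(1-\eps_0)q$.
\end{proposition}

Let $\U,\V,\W$ be multisets of $N$ positive integers each.
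A \emph{solution} is a triple $(u,v,w)\in\U\times\V\times\W$ with $u+v=w$.

\begin{lemma}\label{lem:numbers}
There is a constant $\rho>0$, with $1/\rho$ an integer, such that it is $\NP$-hard to distinguish yes-instances, which have $N$ disjoint solutions, from no-instances, which have at most $(1-\rho)N$.
This holds even if all numbers are $O(N^2)$ and no value occurs in both $\U$ and $\V$.
\end{lemma}

\begin{proof}
Take an instance from Proposition~\ref{prop:petrank}.
Number its triples $t=1,\dots,m$ and its elements $e=2,\dots,3q+1$.
Let $i(e)\in\{0,1,2\}$ be the part of $e$, let $i^+(e)=(i(e)+1)\bmod3$, and let $R=3m+3$.
\begin{itemize}
\item $\U$ contains $3t+i$ for every $t$ and every $i\in\{0,1,2\}$.
\item $\V$ contains $Re-3t$ for every $t$ and every element $e$ of $t$.
\item $\W$ contains, for every element $e$ that lies in $d$ triples, one \emph{marked} number $Re+i^+(e)$ and $d-1$ copies of $Re+i(e)$.
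\end{itemize}
Then $N=3m\le3Bq$ and $\max\U<\min\V$.
Every solution has the form $(3t+i)+(Re-3t)=Re+i$ with $i\in\{i(e),i^+(e)\}$.
A perfect matching gives $N$ disjoint solutions: take $i=i^+(e)$ for its triples and $i=i(e)$ for the others.

Conversely, consider $N-z$ disjoint solutions.
Call $t$ complete if its three numbers in $\V$ are used.
They are used with three different values of $i$, so a complete triple uses either no marked number or those of all its elements.
The triples of the latter kind are disjoint.
At most $z$ marked numbers are unused, and at most $2z$ are used by incomplete triples.
Hence there are at least $q-z$ disjoint triples, and any $\rho\le\eps_0/(3B)$ works.
\end{proof}

From such multisets, with $N$ large, we build a CTP instance.
All tasks have length $1$ and the delays are rational; we scale to integers at the end.
Let
\[
\theta=\frac{\rho}{6000},\qquad c=1+\frac{23}{\theta},\qquad
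\eta=\frac{\theta^2}{2(c+22)},\qquad
\zeta=\frac{\eta}{N\max(\U\cup\V\cup\W)}.
\]
There are $21N$ \emph{main} jobs.
Main job $j$ has delay $L_j=k_j-1+\eta+\xi_j$, with $k_j$ and $\xi_j\in[0,\eta/N]$ as follows:
\begin{center}
\begin{tabular}{c|cc|ccc}
 & \multicolumn{2}{c|}{\emph{frame} jobs} & \multicolumn{3}{c}{\emph{number} jobs, one for each}\\
 & $5N$ copies & $13N$ copies & $u\in\U$ & $v\in\V$ & $w\in\W$\\ \hline
$k_j$ & $25$ & $17$ & $30$ & $29$ & $36$\\
$\xi_j$ & $0$ & $0$ & $\zeta u$ & $\zeta v$ & $\zeta w$
\end{tabular}
\end{center}
Note that $\sum k_j=441N$.
In addition there are $M=cN$ \emph{tail} jobs with delay $1/2$, so $n=(c+21)N$.
No task fits into the delay of a tail job.

The delay of a main job $j$ contains at most $k_j-1$ tasks.
If it contains exactly that many, we call $j$ \emph{full}.
The idle time within the delay is $\eta+\xi_j$ if $j$ is full, and at least $1$ otherwise.
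A \emph{block} is a sequence of $42$ consecutive tasks that consists of the first tasks of $21$ full jobs, followed by their second tasks.
Distinct blocks share no job, since the second half of a block containing $j$ begins with the earliest second task that starts after $S_j$.

Number the positions in each half of a block by $1,\dots,21$.
Write the starting time of the $i$th first task as $i+x_i$, and that of the $i$th second task as $21+\eta+i+y_i$.
The tasks do not overlap if and only if
\begin{equation}\label{eq:mono}
x_1\le\dots\le x_{21}\le\eta+y_1,\qquad y_1\le\dots\le y_{21}.
\end{equation}
A job $j$ that joins position $i$ of the first half to position $i'$ of the second half, written $i\to i'$, must satisfy
\begin{equation}\label{eq:job}
i'-i=k_j-21,\qquad y_{i'}-x_i=\xi_j.
\end{equation}
Thus $i'-i$ is $\pm4$ for frame jobs, and $9$, $8$, $15$ for jobs from $\U$, $\V$, $\W$, respectively.

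\begin{lemma}\label{lem:block}
\begin{enumerate}[(i)]
\item The three jobs of a solution, five frame jobs with $k_j=25$, and thirteen with $k_j=17$ can be scheduled as a block of length at most $42+\eta+\eta/N$.
\item For a no-instance, every feasible schedule has at most $(1-\rho/6)N$ blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use $3\to12$ for $u$, $10\to18$ for $v$, and $4\to19$ for $w$.
Use $i\to i+4$ for $i\in\{1,2,9,16,17\}$, and $i\to i-4$ for the thirteen remaining $i$.
This is a permutation.
Let $x_i$ be $0$, $\zeta u$, $\zeta w$ on the positions $1$--$8$, $9$--$15$, $16$--$21$, respectively.
Let $y_i$ be $0$, $\zeta u$, $\zeta w$ on the positions $1$--$6$, $7$--$13$, $14$--$21$.
Then \eqref{eq:mono} and \eqref{eq:job} hold, and the length is $42+\eta+\zeta w$.

(ii) Consider a block, and let $r\in\{2,3,4\}$.
A frame job with one task in position $r$, $r+8$ or $r+16$ has its other task in position $r+4$ or $r+12$.
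So in each half, at least one of these three positions holds a number job.
Hence the block has at least three number jobs.

Suppose that it has exactly three.
Then all their tasks have positions $8f+r$ with $f\in\{0,1,2\}$ and $r\in\{2,3,4\}$, and each $r$ occurs once in each half.
A job from $\U$, $\V$, $\W$ changes $(f,r)$ by $(1,1)$, $(1,0)$, $(2,-1)$, respectively.
The changes of $r$ sum to zero.
So the three jobs all come from $\V$, or they correspond to some $u\in\U$, $v\in\V$ and $w\in\W$.

We claim that $u+v=w$ in the second case.
The positions $1,5,9,13,17,21$ of both halves hold frame jobs.
This forces $1\to5$ and $5\to1$, then $9\to13$ and $13\to9$, and then $17\to21$ and $21\to17$.
By \eqref{eq:mono} and \eqref{eq:job},
\[
x_{8f+1}\le x_{8f+5}=y_{8f+1}\le y_{8f+5}=x_{8f+1}\qquad(f=0,1,2).
\]
Therefore all $x_i$ and $y_i$ with $8f+1\le i\le8f+5$ have a common value $z_f$.
It follows that $\zeta w=z_2-z_0$, and that both $\zeta u$ and $\zeta v$ lie in $\{z_1-z_0,\,z_2-z_1\}$.
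Since $u\ne v$, the claim follows.

Now give $4$ points to each job from $\V$ and $3$ points to every other number job, which makes $10N$ points in total.
A block whose number jobs form a solution has $10$ points, and every other block has at least $12$.
If there are $\beta$ blocks, then $12\beta-2(1-\rho)N\le10N$.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $\eps_1>0$ such that approximating $1|(p,L_j,p)|\Cs$ within $1+\eps_1$ is $\NP$-hard, even if $L_j\le36p$ for all $j$ and $p$ is polynomial in $n$.
\end{theorem}

\begin{proof}
Each $C_j$ is the sum of the busy time and the idle time before $C_j$.
In any feasible schedule, the busy times contribute at least $\sum_{r=1}^n2r$ to $\Cs$.
The delays of the tail jobs contribute $\sum_{r=1}^Mr/2$ to the completion times of the tail jobs.
Let $z=n(n+1)+M(M+1)/4$ be the sum of these two terms.

For a yes-instance, schedule $N$ blocks from Lemma~\ref{lem:block}(i) one after another, and then the tail jobs.
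The busy time before the $r$th completion is at most $2r+42$, and the blocks contain at most $\eta(N+1)$ idle time.
Hence
\begin{equation}\label{eq:yes}
\Copt\le z+(c+21)\eta N^2+O(N).
\end{equation}

We show that every feasible schedule of a no-instance satisfies
\begin{equation}\label{eq:no}
\Cs\ge z+(c+22)\eta N^2.
\end{equation}
Let $t^*$ be the completion time of the $\lceil\theta N\rceil$th tail job.
If at least $\theta N$ main jobs complete after $t^*$, the delays of tail jobs add at least $\theta^2N^2/2$ to their completion times, which gives \eqref{eq:no}.
So assume that fewer do.
Let $G$ be the idle time before $t^*$ outside the delays of tail jobs.
It suffices to prove $G\ge(1+\theta)\eta N$, because at least $(c-1)N$ tail jobs complete after $t^*$ and $(c-1)(1+\theta)=c+22$.
We may assume $G\le2\eta N$.

Call a main job \emph{good} if it is full and completes by $t^*$.
Any moment lies in the delays of at most $36$ main jobs, as their second tasks all start within less than $36$ time units.
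So at most $36(G+\lceil\theta N\rceil/2)$ main jobs complete by $t^*$ without being full.
For large $N$, all but at most $20\theta N$ main jobs are therefore good.
Give main job $j$ the price $42-k_j\in[6,25]$.
The prices sum to $441N$, so the good jobs have total price at least $(441-500\theta)N$.

Consider the gap, possibly of length zero, between two consecutive tasks, and suppose that it lies in the delays of $h$ good jobs.
In the sequence of all tasks, the two tasks of a good job $j$ are $k_j$ places apart.
So these $h$ jobs satisfy $\sum k_j\ge h^2$, with equality only if they occupy the $h$ places on either side of the gap.
Their total price is thus at most $42h-h^2=441-(h-21)^2$.
It is at most $440$ unless the gap is the middle of a block, and then the gap has length at most $\eta+\eta/N$.

The delay of a good job contains at least $\eta$ and less than $1/2$ idle time, so all of this idle time counts towards $G$.
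Summing price times length over the gaps and using Lemma~\ref{lem:block}(ii), we get
\[
(441-500\theta)\eta N\le440G+(1-1000\theta)\eta(N+1).
\]
Hence $440G\ge(440+500\theta)\eta N-\eta$, and $G\ge(1+\theta)\eta N$ for large $N$.

Since $z=O(N^2)$, the bounds \eqref{eq:yes} and \eqref{eq:no} differ by a constant factor greater than $1$.
Multiplying all times by a common denominator $p$, which is polynomial in $N$, makes them integers.
\end{proof}

\section{Approximation results}\label{sec:approx}

We first reduce CTP to a problem in which a small fraction of the jobs may be left out.
After two rounding lemmas, we solve a discrete version of that problem in Section~\ref{sec:patterns}.
The remaining subsections derive the schemes.
Throughout, $1/\delta\ge4$ is an integer.

\subsection{Reduction to a single time scale}

\begin{lemma}\label{lem:greedy}
For any set of jobs, a feasible schedule with $S_j+\ell_j\le4\sum_i\ell_i$ for all $j$ can be found in polynomial time.
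\end{lemma}

\begin{proof}
Index the jobs by non-increasing $\ell_j$ and start each as early as possible.
A job $i<j$ forbids four open intervals of starting times for $j$, of total length $2(\ell_i+\ell_j)\le4\ell_i$.
Hence $S_j\le4\sum_{i<j}\ell_i$.
\end{proof}

For an integer $Q$, a set of jobs is \emph{$Q$-bounded} if $\sum_j\ell_j\le Q$ and $\ell_j+L_j\le Q$ for all $j$.
Let $W$ be its total weight.
The \emph{gain} of a partial schedule is $\sum w_j\max(0,Q-S_j)$, summed over the scheduled jobs.
A partial schedule is \emph{$\delta$-optimal} if its gain is at least that of every feasible partial schedule, minus $\delta QW$.

\begin{lemma}\label{lem:reduce}
Let $k\ge2$ be an integer and $\delta=k^{-2}2^{-k^2}$.
Suppose that we can compute a feasible $\delta$-optimal partial schedule for every $Q$ and every $Q$-bounded subset of the jobs.
Then $k^2n$ such computations and polynomial extra time give a feasible schedule with $\sum w_jC_j\le(1+O(1/k))\Copt$.
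The same holds if the computed partial schedules and the final schedule are only required to be $\eps$-feasible.
\end{lemma}

\begin{proof}
Index the jobs by non-increasing $w_j/\ell_j$ and let $\tau_j=L_j+\sum_{i\le j}\ell_i$.
By Smith's rule~\cite{smith} and $C_j\ge L_j$, we have $\sum w_j\tau_j\le2\Copt$.
For $r\in\{0,\dots,k^2-1\}$ and $i\in\mathbb Z$, let $T_i=2^{ik^2+r}$ and $J_i=\{j:T_{i-1}<\tau_j\le T_i\}$.
Each nonempty $J_i$ is $T_i$-bounded.

Compute a $\delta$-optimal partial schedule of $J_i$ with $Q=kT_i$.
Keep the jobs that start before $Q$, and schedule the others by Lemma~\ref{lem:greedy} from time $Q+T_i$ on.
The latter start by $(1+5/k)Q$, and all jobs complete by $Q+6T_i\le7kT_i$.
Let $S_j^*$ be the starting times of an optimal schedule of the whole instance.
Its restriction to $J_i$ has gain at least $\sum_{j\in J_i}w_j(Q-S_j^*)$.
Since $\delta Q=T_{i-1}/k$, we obtain
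\[
\sum_{j\in J_i}w_jS_j\le\Bigl(1+\frac5k\Bigr)\sum_{j\in J_i}w_j\Bigl(S_j^*+\frac{\tau_j}{k}\Bigr).
\]
Shift this schedule by $14kT_{i-1}$.
It then ends by $14kT_i$, so the schedules for different $i$ do not overlap.
As $r$ varies, the number $T_{i-1}$ that belongs to job $j$ runs through distinct powers of two below $\tau_j$.
So the average shift of $j$ is at most $28\tau_j/k$, and the best $r$ gives the claim.
\end{proof}

We also need to cut the time axis into pieces of bounded size, which need not be intervals.

\begin{lemma}\label{lem:cells}
For all $k\ge1$ and $\eta>0$ there is a $K$ with the following property.
Given a set $D$ of at most $k$ positive integers, we can partition $\{1,\dots,m\}$, in time polynomial in $m$, into \emph{cells} of size at most $K$ so that at most $\eta m$ pairs $\{t,t+d\}$ with $d\in D$ are separated.
\end{lemma}

\begin{proof}
These pairs form a graph of degree at most $2k$, in which a ball of radius $r$ has at most $(2r+1)^k$ vertices.
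Choose $r_0$ with $(1+\eta/2k)^{r_0}>(2r_0+1)^k=:K$.
The balls $B_r$ around any vertex satisfy $|B_{r+1}|\le(1+\eta/2k)|B_r|$ for some $r<r_0$.
Make $B_r$ a cell, which cuts at most $\eta|B_r|$ edges, and repeat in the remaining graph.
\end{proof}

\subsection{Rounding fractional matchings}

Consider a hypergraph whose edges $e$ have at most $h$ vertices and profits $c_e\ge0$.
For edge weights $x\ge0$, write $c(x)=\sum_ec_ex_e$ and $x(v)=\sum_{e\ni v}x_e$.
We call $x$ a \emph{fractional matching} if $x(v)\le1$ for all $v$.
Suppose that the vertices are partitioned into groups, and that no edge has two vertices in one group.
Then $x$ is \emph{$\alpha$-spread} if, for any two distinct groups, the edges meeting both have total weight at most $\alpha$.
Unless groups are specified, they are the single vertices.

For a random vertex set $A$, let $q_v=\Pr[v\in A]$.
For a vertex set $S$, let $Y_S=\prod_{v\in S}\mathbf 1[v\in A]/q_v$.
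The next lemma says that well-spread weights can be moved into $A$ with almost no loss.

\begin{lemma}\label{lem:thin}
Let $0<\mu,\rho<1$ and $\alpha\le\rho^3\mu^{4h}/(5h^3)$, and let $x$ be $\alpha$-spread.
Suppose that $q_v\ge\max(\mu,x(v))$ for all $v$, and that $1\le\Ex Y_S\le1+4h^2\alpha$ for every set $S$ of at most $2h$ vertices from distinct groups.
Then $A$ determines a fractional matching $x'\le\mu^{-h}x$ on the edges contained in $A$, and a number $\Phi\le c(x')$, such that $\Ex\Phi\ge(1-2\rho)c(x)$.
Moreover, $\Phi$ is an explicit linear combination of polynomially many products of at most $2h$ indicators $\mathbf 1[v\in A]$.
\end{lemma}

\begin{proof}
Let $D_v=q_v^{-1}\sum_{e\ni v}x_e(Y_{e-v}-1)$, where $e-v=e\setminus\{v\}$.
Put $x'_e=x_eY_e/(1+\rho)$ if $D_v\le\rho$ for all $v\in e$, and $x'_e=0$ otherwise.
Since $\sum_{e\ni v}x_eY_e\le1+D_v$, this is a fractional matching.
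Since $Y_e\le\mu^{-h}$, we have $x'\le\mu^{-h}x$ and
\[
c(x')\ge\Phi:=\frac1{1+\rho}\sum_ec_ex_e\Bigl(Y_e-\mu^{-h}\rho^{-2}\sum_{v\in e}D_v^2\Bigr).
\]
Let $e,f\ni v$.
If $e-v$ and $f-v$ meet no common group, then $\Ex[(Y_{e-v}-1)(Y_{f-v}-1)]\le4h^2\alpha$.
Otherwise this expectation is at most $\mu^{-2h}$, and for fixed $e$ such edges $f$ have total weight at most $h\alpha$.
Hence
\[
\Ex D_v^2\le4h^2\alpha+h\alpha\mu^{-2h-1}\le5h^2\mu^{-3h}\alpha.
\]
With $\Ex Y_e\ge1$ we get $\Ex\Phi\ge\frac{1-\rho}{1+\rho}\,c(x)\ge(1-2\rho)c(x)$.
\end{proof}

\begin{lemma}\label{lem:nibble}
For all $h$ and $\delta$ there is an $\alpha>0$ such that, given an $\alpha$-spread fractional matching $x$, a matching of profit at least $(1-\delta)c(x)$ can be found in time $f(h,\delta)\cdot\mathrm{poly}$.
\end{lemma}

\begin{proof}
Let $\lambda=\delta/(h+1)$, $\beta_0=0$ and $\beta_{r+1}=\lambda(1-h\lambda)+(1-\lambda)(1-\lambda^2)\beta_r$.
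The limit of $\beta_r$ is at least $(1-h\lambda)/(1+\lambda)>1-\delta$.
So it suffices to show, by induction on $r$, that for sufficiently small $\alpha$ we can find a matching of profit at least $\beta_rc(x)$ in the support of $x$.
The case $r=0$ is trivial.

Mark each edge $e$ independently with probability $\lambda x_e$, and let $m_e$ be the indicator of this event.
The marked edges that meet no other marked edge form a matching.
Its profit is at least
\[
\Psi=\sum_ec_em_e\Bigl(1-\sum_{f\ne e,\ f\cap e\ne\emptyset}m_f\Bigr),
\qquad\text{and}\qquad \Ex\Psi\ge\lambda(1-h\lambda)c(x).
\]
Each vertex $v$ also tosses an independent coin with success probability $(1-\lambda)/\prod_{e\ni v}(1-\lambda x_e)\le1$.
Let $A$ consist of the successful vertices that lie in no marked edge.
Then $q_v=1-\lambda$ and
\[
\Ex Y_S=\prod_{e:\ e\cap S\ne\emptyset}(1-\lambda x_e)^{-(|e\cap S|-1)}.
\]
If $|S|\le2h$, the sum of $x_e(|e\cap S|-1)$ over these edges is at most $2h^2\alpha$.
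So $1\le\Ex Y_S\le1+4h^2\alpha$ for small $\alpha$.

Apply Lemma~\ref{lem:thin} to $(1-\lambda)x$, with $\mu=1-\lambda$ and $\rho=\lambda^2/2$.
The resulting $x'$ is $\mu^{-h}\alpha$-spread.
By induction it yields a matching inside $A$ of profit at least $\beta_r\Phi$.
The union of the two matchings is a matching of profit at least $\Psi+\beta_r\Phi$, and $\Ex[\Psi+\beta_r\Phi]\ge\beta_{r+1}c(x)$.
The conditional expectations of $\Psi+\beta_r\Phi$ can be computed in polynomial time, so we can fix the marks and coins one by one without decreasing the expectation.
\end{proof}

\subsection{Packing patterns}\label{sec:patterns}

A \emph{pattern} is a pair $(E,F)$ of sets of integers, called \emph{slots}, with $E\subseteq F\ne\emptyset$.
It uses the slots in $F$, and those in $E$ exclusively.
Two patterns $(E,F)$ and $(E',F')$ are \emph{compatible} if $E\cap F'=E'\cap F=\emptyset$.

We are given an integer $H$ and at most $H$ jobs of total weight $W$.
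Job $j$ has a pattern $(E_j,F_j)$ with $F_j\subseteq\{1,\dots,2H\}$ and $|F_j|\le P$.
A \emph{packing} assigns shifts $s_j\in\{0,\dots,H\}$ to some of the jobs so that the patterns $(E_j+s_j,F_j+s_j)$ are pairwise compatible.
Its \emph{profit} is $\sum w_j(H-s_j)$, and its \emph{depth} is the largest number of jobs that use one slot.
Let $\Pi$ be the maximum profit of a packing.

\begin{proposition}\label{prop:pack}
For all $P$ and $\delta$ there is a computable $\Gamma=\Gamma(P,\delta)\ge1$ such that a packing of depth at most $\Gamma$ and profit at least $\Pi-8\delta HW$ can be found in time $\Gamma$ times a fixed polynomial in $H$ and the input size.
\end{proposition}

The algorithm treats two kinds of distances differently.
Only few distances can be shared by many jobs, so Lemma~\ref{lem:cells} keeps them inside cells of constant size, where we can enumerate all arrangements.
The remaining distances connect each cell only weakly to any other cell.
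We can therefore choose the arrangements of the cells independently, and afterwards match the jobs to the places that these arrangements offer.

\paragraph{Constants.}
Let $h=P+1$, $\kappa=P/\delta^2$ and $\gamma_0=1$.
Given $\gamma_i$, let $K_i$ be the bound of Lemma~\ref{lem:cells} for $k=\lceil P^2/\gamma_i\rceil$ and $\eta=\delta^2/(3P)$, and let $\mu_i=\delta/(\kappa3^{K_i})$.
Choose $\gamma_{i+1}\in(0,\gamma_i)$ so small that
\[
\alpha_i:=PK_i^2\gamma_{i+1}/\delta
\]
meets the bound of Lemma~\ref{lem:thin} for $\mu=\mu_i$ and $\rho=\delta$, and that $\mu_i^{-h}\alpha_i$ is small enough for Lemma~\ref{lem:nibble}.

\paragraph{Cells.}
A \emph{difference} of job $j$ is a positive difference of two elements of $F_j$.
The \emph{frequency} of $d$ is the number of jobs with difference $d$, divided by $H$.
A job has fewer than $P^2$ differences.
So for some $0\le i<P^2/\delta$, the jobs that have a difference of frequency in $(\gamma_{i+1},\gamma_i]$ have total weight at most $\delta W$.
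Fix such an $i$ and discard these jobs.
Call $d$ \emph{frequent} if its frequency exceeds $\gamma_i$; there are at most $P^2/\gamma_i$ such $d$.
Apply Lemma~\ref{lem:cells} to them and to $\{1,\dots,3H\}$.
A shift $s\in\{0,\dots,H\}$ is \emph{admissible} for $j$ if any two slots of $F_j+s$ at a frequent distance lie in the same cell.
There are at most $\delta^2H/P$ separated pairs, and each lies in $F_j+s$ for at most $P$ shifts.
So each job has at most $\delta^2H$ inadmissible shifts.

\paragraph{The linear program.}
A \emph{socket} of a cell $Z$ is a triple $(E,F,\nu)$, where $(E,F)$ is a pattern with $F\subseteq Z$ and $\nu\in\{1,\dots,\kappa\}$.
A cell has at most $\kappa3^{K_i}$ sockets.
A \emph{configuration} of $Z$ is a set of its sockets in which any two distinct members have compatible patterns.

We define a hypergraph whose vertices are the remaining jobs and all sockets.
For every job $j$, admissible shift $s$ and label $\nu$ there is an edge $e=(j,s,\nu)$ of profit $c_e=w_j(H-s)$.
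It consists of $j$ and the sockets
\[
\bigl((E_j+s)\cap Z,\ (F_j+s)\cap Z,\ \nu\bigr)
\]
for the cells $Z$ that meet $F_j+s$.
So it has at most $h$ vertices.
Each job forms a group, and the sockets of each cell form a group.

The variables are the edge weights $x_e$ and, for each cell $Z$, a probability distribution $y_Z$ on its configurations.
For a socket $v$ of $Z$, let $q_v$ be the probability under $y_Z$ that the configuration contains $v$.
The program is
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize }\ c(x)\quad\text{subject to}\quad
&x(j)\le1 &&\text{for all jobs } j,\\
&q_v\ge x(v),\quad q_v\ge\mu_i &&\text{for all sockets } v,\\
&0\le x_e\le1/(\kappa\delta H) &&\text{for all edges } e.
\end{aligned}
\end{equation}

\begin{algorithm}[htp]
\caption{}\label{algo}
\textbf{Input}: $H$ and weighted jobs with patterns of at most $P$ slots

\textbf{Output}: a packing
\begin{enumerate}
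\item Choose $i$ as above. If $H<1/\gamma_{i+1}$, return an optimal packing, found by enumeration.
\item Construct the cells and solve \eqref{eq:lp}.
\item Select one configuration for each cell, and move $x$ onto the selected sockets by Lemma~\ref{lem:thin}.
\item Round the result to a matching by Lemma~\ref{lem:nibble}. For each edge $(j,s,\nu)$ of the matching, set $s_j=s$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:lpvalue}
Program \eqref{eq:lp} has a feasible solution of value at least $\Pi-5\delta HW$.
\end{lemma}

\begin{proof}
Take an optimal packing $(s_j)$.
Choose $\sigma\in\{0,\dots,\lfloor\delta H\rfloor\}$ and $\nu\in\{1,\dots,\kappa\}$ uniformly and independently.
Each packed job $j$ \emph{takes} the edge $(j,s_j+\sigma,\nu)$, if this edge exists.
Let $x_e=(1-2\delta)\Pr[e\text{ is taken}]$.
The constraints for jobs and edges hold.
The discarded jobs, the extra shift $\sigma$ (including the case $s_j+\sigma>H$), and the inadmissible shifts each reduce the expected profit by at most $\delta HW$.
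The factor $1-2\delta$ costs at most $2\delta HW$ more.

Define $y_Z$ as the following mixture:
\begin{itemize}
\item with probability $1-2\delta$, select the sockets of $Z$ that have $E\ne\emptyset$ and lie in a taken edge;
\item with probability $\delta$, select all sockets of $Z$ with $E=\emptyset$;
\item with probability $\delta$, select one uniformly random socket of $Z$.
\end{itemize}
Each outcome is a configuration, and the last case gives $q_v\ge\mu_i$.
A socket $v$ with $E\ne\emptyset$ lies in at most one taken edge, so the first case gives $q_v\ge x(v)$.
A socket $v$ with $E=\emptyset$ lies in at most $PH$ edges, so $x(v)\le P/(\kappa\delta)=\delta\le q_v$.
\end{proof}

\begin{lemma}\label{lem:spread}
If $H\ge1/\gamma_{i+1}$, every feasible $x$ in \eqref{eq:lp} is $\alpha_i$-spread.
\end{lemma}

\begin{proof}
No edge contains two jobs.
A job and a cell share at most $PK_i\kappa$ edges, of total weight at most $PK_i/(\delta H)\le\alpha_i$.
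Now let an edge $(j,s,\nu)$ meet two cells $Z\ne Z'$.
Then $F_j+s$ contains some $t\in Z$ and $t'\in Z'$.
The difference $|t-t'|$ is not frequent, since $s$ is admissible.
As $j$ was not discarded, its frequency is at most $\gamma_{i+1}$.
So there are at most $K_i^2$ choices for $(t,t')$, then $\gamma_{i+1}H$ for $j$, $P$ for $s$, and $\kappa$ for $\nu$.
These edges have total weight at most $\alpha_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
We use Algorithm~\ref{algo}.
If it stops in step~1, the number of jobs is bounded by a constant and the claim is clear.
Otherwise, draw a configuration from each $y_Z$ independently, and let $A$ consist of the selected sockets and all jobs.
Then $\Ex Y_S=1$ whenever the vertices of $S$ lie in distinct groups.
By Lemma~\ref{lem:spread}, we may apply Lemma~\ref{lem:thin} with $\mu=\mu_i$ and $\rho=\delta$.
Fixing the configurations one by one, without decreasing the conditional expectation of $\Phi$, gives a fractional matching $x'$ inside $A$ with $c(x')\ge(1-2\delta)c(x)$.
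It is $\mu_i^{-h}\alpha_i$-spread, also with respect to single vertices.
Lemmas~\ref{lem:nibble} and~\ref{lem:lpvalue} now give a matching inside $A$ of profit at least $\Pi-8\delta HW$.

In every cell, the matched jobs use distinct sockets of one configuration.
Their shifted patterns are therefore compatible, and the depth is at most $\kappa3^{K_i}$.
There are $O(\kappa H^2)$ edges, and the number of configurations of a cell depends only on $P$ and $\delta$.
This gives the run time.
\end{proof}

\subsection{CTP with bounded processing times}

\begin{theorem}\label{thm:bounded}
For instances of $1|(a_j,L_j,b_j)|\sum w_jC_j$ with $a_j+b_j\le P$ for all $j$, a feasible schedule of cost at most $(1+\eps)\Copt$ can be found in time $f(P,\eps)\cdot\mathrm{poly}$.
In particular, $1|(1,L_j,1)|\Cs$ has an EPTAS.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to find an $8\delta$-optimal partial schedule for a $Q$-bounded set of $n$ jobs, for any given $\delta$.
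If $4Pn\le\delta Q$, the schedule of Lemma~\ref{lem:greedy} will do.
Otherwise $n\le Q\le4Pn/\delta$.
Let $H=Q$, let slot $t$ be the interval $[t-1,t]$, and let $E_j=F_j$ be the set of slots that $j$ occupies when it starts at $0$.
As the data are integers, rounding all starting times down preserves feasibility.
So $\Pi$ is the maximum gain, and Proposition~\ref{prop:pack} applies.
\end{proof}

\subsection{The general CTP}

Processing times may now differ by exponential factors.
Very long tasks are few, and can be postponed.
Very short tasks may be numerous and may crowd together, and they are the reason for allowing non-exclusive slots.

\begin{theorem}\label{thm:general}
For every instance of $1|(a_j,L_j,b_j)|\Cs$ and every $0<\eps<1/2$, an $\eps$-feasible schedule of cost at most $(1+\eps)\Copt$ can be found in time $f(\eps)\cdot\mathrm{poly}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to find an $\eps$-feasible $4\delta$-optimal partial schedule for a $Q$-bounded set of $n$ jobs, for any given $\delta$.
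Rescale time so that $Q=n$.
We may then lose $4\delta n^2$ in gain, and discarding a job loses at most $n$.
Discard the at most $\delta n$ jobs with $\ell_j>1/\delta$.

Let $\theta_0=1$ and define recursively
\[
g_i=\Bigl\lceil\frac{4}{\eps\delta\theta_i}\Bigr\rceil,\qquad
P_i=\frac{g_i}{\delta}+6,\qquad
\theta_{i+1}=\frac1{33\,g_i\,\Gamma(P_i,\delta)}.
\]
For some $0\le i<2/\delta$, at most $\delta n$ jobs have a task with length in $[\theta_{i+1},\theta_i)$.
Discard these jobs as well.
Every remaining task is \emph{long}, of length at least $\theta_i$, or \emph{short}, of length less than $\theta_{i+1}$.

Put $u=1/g_i$, $H=g_in$ and $\Gamma=\Gamma(P_i,\delta)$, and let slot $t$ be $[(t-1)u,tu]$.
Start job $j$ at time $0$.
If a task of $j$ then has the core $[x,y]$, its slots are those whose interior meets $[x,y+u]$.
They cover $[x,y+u]$ and lie in $[x-u,y+2u]$.
Let $F_j$ consist of the slots of both tasks of $j$, and $E_j$ of the slots of its long tasks.
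Then $|F_j|\le P_i$ and $F_j\subseteq\{1,\dots,2H\}$.

Consider a feasible partial schedule of the remaining jobs with all $S_j\le n$, and put $s_j=\lfloor S_j/u\rfloor$.
The shifted slots of each task lie within distance $2u$ of its core in this schedule.
The core of a long task has distance at least $\eps\theta_i\ge4u$ from all other tasks.
So the $s_j$ form a packing, and $u$ times its profit is at least the gain of the schedule.
Hence $u\Pi$ is at least the maximum gain of the remaining jobs.

Now let $(s_j)$ be the packing from Proposition~\ref{prop:pack}.
We give each packed job a starting time $S_j\in[s_ju,(s_j+1)u]$.
With any such choice, every core stays inside the slots of its task, so the core of a long task overlaps no other core.
To separate the cores of the short tasks, we choose the $S_j$ one at a time.
A short task has at most $4$ slots, so it shares a slot with at most $8\Gamma$ short tasks of other jobs.
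Each of these that is already placed forbids an interval of starting times of length at most $2\theta_{i+1}$.
For both tasks of $j$ together, the forbidden length is at most $32\Gamma\theta_{i+1}<u$, so a valid $S_j$ exists.

The result is $\eps$-feasible.
We lose at most $2\delta n^2$ by discarding jobs, and at most $un\le\delta n^2$ by the choice of the $S_j$.
The packing loses at most $8\delta uHn=8\delta n^2$.
The partial schedule is thus $11\delta$-optimal, and running the construction with $\delta/3$ in place of $\delta$ completes the proof.
\end{proof}

By Theorem~\ref{thm:hard}, ``$\eps$-feasible'' cannot be replaced by ``feasible'' here unless $\PP=\NP$.

\subsection{CTP with a common delay time}

Call the processing times \emph{agreeable} if the jobs can be ordered so that both $a_j$ and $b_j$ are non-decreasing.

\begin{theorem}\label{thm:fixedL}
$1|(a_j,L,b_j)|\Cs$ with agreeable processing times has a PTAS.
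This includes the variants $(p_j,L,p_j)$, $(a,L,b_j)$ and $(a_j,L,b)$.
\end{theorem}

\begin{proof}
Again consider a $Q$-bounded set of $n$ jobs, scaled so that $Q=n$.
By Lemma~\ref{lem:reduce}, we may lose $O(\delta n^2)$ in gain, and hence discard $O(\delta n)$ jobs.
For a given subset of the jobs and a given order of their tasks, the best starting times are found by linear programming.
So we may assume $n\ge1/\delta^2$.
Discard the jobs with $\ell_j>1/\delta$.
For some $\theta=\delta^i$ with $0\le i<1/\delta$, at most $\delta n$ jobs have $\delta\theta<\ell_j\le\theta$; discard them too.
Call a remaining job \emph{large} if $\ell_j>\theta$, and \emph{small} otherwise.

In a feasible schedule, the first and the second tasks appear in the same order.
Of the jobs whose first task meets an interval $I$, all but at most three have their first task in $I$ and their second task in $I+L$.
A symmetric statement holds for second tasks.
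Hence
\begin{equation}\label{eq:window}
\text{at most }6+4|I|/\theta\text{ large jobs have a task that meets }I.
\end{equation}
Lemma~\ref{lem:greedy} places all tasks of the small jobs in $I=[0,4\delta\theta n]$ and $I+L$.
By \eqref{eq:window}, we can combine this with any partial schedule of the large jobs after discarding $O(\delta n)$ of them.
So only the large jobs remain to be handled.

Cut their sorted list into groups of size $\lceil\delta n\rceil$, where the first group may be smaller.
Discard the last group, and round every other job up to the largest job of its group.
This leaves at most $1/\delta$ types.
A rounded job can replace any job of the next group, and a job can replace its rounded copy, if we keep the position of the delay.
Such a replacement changes a starting time by at most $1/\delta\le\delta n$.
So the rounding loses $O(\delta n^2)$.

Apply Lemma~\ref{lem:cells} to the unit slots $1,\dots,2n$, with $D=\{1,\lfloor L\rfloor\}\setminus\{0\}$ and $\eta=\delta\theta$.
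For a job with $S_j\le n$, let $t=\lceil S_j+a_j\rceil$.
The slots that the job uses, together with slot $t+\lfloor L\rfloor$, are connected by steps from $D$.
So if the job does not lie inside one cell, one of its tasks comes within distance $1$ of a slot of a separated pair.
By \eqref{eq:window}, this happens for $O(\eta n/\theta)=O(\delta n)$ jobs of any feasible schedule.
We may therefore require that each job lies inside one cell.

A cell holds at most $K/\theta$ large jobs.
For every cell and every multiset of at most $K/\theta$ types, we find the best gain by trying all orders of the tasks and all assignments of them to the maximal intervals of the cell, and solving a linear program for each.
A dynamic program over the cells, whose state records how many jobs of each type have been used, combines these values optimally.
It has at most $(n+1)^{1/\delta}$ states per cell.
\end{proof}

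\section{Conclusion}\label{sec:concl}

We have answered the question of Fischer and Gy\"orgyi on inapproximability and identified the cause of the hardness.
It appears already for tasks of equal length, but it depends on fitting tasks together with arbitrarily high precision.
It disappears for the general problem under any fixed tolerance, and it disappears without tolerance if the processing times are bounded integers.
We did not optimize constants: $\eps_1$ in Theorem~\ref{thm:hard} is tiny, and the functions $f$ in Theorems~\ref{thm:bounded} and~\ref{thm:general} grow extremely fast.

Our results decide whether a PTAS exists for eight of the twelve variants in the overview figure of~\cite{fg}.
The variants $(a_j,L,b_j)$, $(a_j,p_j,p_j)$, $(p_j,p_j,b_j)$ and $(p_j,p_j,p_j)$ remain open, as does a weighted version of Theorem~\ref{thm:general}.
Finally, our method postpones a small fraction of the jobs, so it does not decide whether $1|(1,L_j,1)|C_{\max}$ has a PTAS.

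\end{document}
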